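# A threshold for soft edge universality in products of diagonally deformed Ginibre matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest singular values of a product of $M$ independent $N\times N$ matrices $D+\sigma G$ as $M,N\to\infty$. Here $G$ is a complex Ginibre matrix and $D$ is diagonal with i.i.d. entries $d$. Their law is fixed, has all moments and satisfies a non-lattice condition; it may be bounded or Gaussian. There is a sharp threshold $\sigma_c^2=(\mathbb E|d|^4)^{1/2}-\mathbb E|d|^2$. For $\sigma>\sigma_c$ and $M\propto N$, the limit is the critical soft edge process of Ginibre products, up to a common Gaussian shift. The same holds at $\sigma=\sigma_c$ for $M\propto N/\ln N$. For $0<\sigma<\sigma_c$ the critical number of factors is $N^{\alpha-1}$, with an explicit $\alpha\in(1,2)$, and all three soft edge regimes change. We find Poisson statistics for $N^\mu\le M\ll N^{\alpha-1}$, with any $\mu>0$, and a non-equidistant picket fence for $M\gg N^{\alpha-1}$. In between lies a new family of point processes, whose level density has an explicit Mellin transform. A lower bound on their number variance shows that no unfolding turns them into the critical Ginibre process.

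## I. INTRODUCTION

The local statistics of a large random matrix are very robust, and adding a Gaussian component is the standard way of driving them into a Wigner–Dyson class. Long products of random matrices describe dynamics, and it is less clear how robust their statistics are. A weak structure in each factor may be forgotten as the product grows, or it may build up.

For products of $M$ complex Ginibre matrices of size $N$, the local statistics were found by Akemann, Burda and Kieburg [1,2] and by Liu, Wang and Wang [3]. The soft edge shows Airy statistics for $M\ll N$, an equidistant picket fence for $M\gg N$, and a critical determinantal process with parameter $a=N/M$ in between. In [1] this picture was conjectured to hold for a broad basin of attraction. It was tested numerically on six ensembles, one of which multiplies Ginibre matrices by random diagonal matrices.

Since then, Ahn [4] has proved convergence to the critical process for right unitarily invariant factors with singular values bounded away from $0$ and $\infty$. The equidistant fence has been obtained for truncated unitary matrices [5], and the critical kernel for the DMPK ensemble [6]. Berezin [7] has shown that the number variance of the critical process stays bounded, a phenomenon first observed by Johansson [8].

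In the present work we locate a boundary of this universality class. We add the diagonal matrix instead of multiplying by it:
$$X_t=D_t+\sigma G_t,\qquad t=1,\dots,M.\tag{I.1}$$
The entries of $G_t$ are centred complex Gaussians of variance $1/N$, the diagonal entries of $D_t$ are copies of a random variable $d$, and all are independent. The law of $d$ and the number $\sigma>0$ are fixed. We assume that $d$ has all moments and obeys a non-lattice condition, stated in Sec. II, which holds whenever $|d|$ has a density. The soft edge then has a transition at
$$\sigma_c^2=\sqrt{\mathbb E|d|^4}-\mathbb E|d|^2,\tag{I.2}$$
which is positive unless $|d|$ is constant.

For $\sigma>\sigma_c$ and $M\propto N$ we prove convergence to the critical process of [1], with a renormalised $a$ and a Gaussian shift common to all levels. At $\sigma=\sigma_c$ this happens for $M\propto N/\ln N$. For $\sigma<\sigma_c$, define $\alpha\in(1,2)$ by
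$$(\mathbb E|d|^{2\alpha})^{1/\alpha}=\mathbb E|d|^2+\sigma^2 .\tag{I.3}$$
Each of the three regimes of [1] is then replaced by a different one.

1. For $N^\mu\le M\ll N^{\alpha-1}$, with any fixed $\mu>0$, the largest singular values converge to a Poisson process (Theorem 1).
2. For $M\gg N^{\alpha-1}$, which includes $M\propto N$, their logarithms freeze into a fence with positions proportional to $\Gamma(j+\alpha-1)/\Gamma(j)$ (Theorem 2). In particular, the Lyapunov exponents $\lambda_1\ge\lambda_2\ge\cdots$ satisfy
$$\lim_{N\to\infty}\frac{\lambda_{j+1}-\lambda_{j+2}}{\lambda_j-\lambda_{j+1}}=\frac{j+\alpha-1}{j+1}.\tag{I.4}$$
3. For $M\propto N^{\alpha-1}$ they converge to a new point process with an explicit level density (Theorem 3). No change of the spectral variable maps it to the critical process of [1] (Theorem 4).

Every $\alpha\in(1,2)$ occurs already for factors with independent centred Gaussian entries, see Sec. VI.

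The mechanism is that each coordinate of a propagated vector approximately follows a random affine recursion. It therefore develops a power-law tail [9,10], although the matrices have none. This is familiar from mean-field growth models with a rank-one coupling [11]. The closest earlier work known to us is that of Velasco, López and Pazó [12]. By heuristic and numerical arguments they traced an anomalous finite-size correction of the largest Lyapunov exponent of globally coupled maps to such a tail. The time scales $N$, $N/\ln N$ and $N^{\alpha-1}$ also occur in Schweinsberg's population model [13]. Here we obtain the joint law of any fixed number of singular values. Our factors are not unitarily invariant, and we use no finite-$N$ kernel. We follow finitely many random vectors and recover the spectrum from their Gram matrix, using an idea of Olshanski and Vershik [14].

The article is organised as follows. Section II fixes the assumptions and the notation. In Sec. III we compute the evolution of the Gram matrix over a block of factors. The three soft edge regimes are derived in Sec. IV, and the number variance is studied in Sec. V. Examples follow in Sec. VI and open questions in Sec. VII. Two technical arguments are given in Appendices A and B.

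## II. PRELIMINARIES

We study the eigenvalues $y_1\ge\dots\ge y_N$ of
$$Y=(X_M\cdots X_1)^\dagger X_M\cdots X_1,\tag{II.1}$$
labelled from the top. The Lyapunov exponents $\lambda_j=\lim_{M\to\infty}(2M)^{-1}\ln y_j$ exist almost surely and are deterministic. Put $A=|d|^2$ and $b=\mathbb EA$. Throughout we make the following assumption.

**(H)** *The law of $d$ and $\sigma>0$ do not depend on $N$, all moments of $A$ are finite, and $b+\sigma^2=1$. If $\mathbb EA^2\ge1$, the law of $\ln A$ on $\{A>0\}$ is not concentrated on any lattice $h\mathbb Z$.*

The condition $b+\sigma^2=1$ is reached by rescaling (I.1), and it gives $\mathbb EY=\mathbf 1$. In this normalisation $\sigma<\sigma_c$ means $\mathbb EA^2>1$.

If $\mathbb EA^2\ge1$, convexity gives a unique $\alpha\in(1,2]$ with $\mathbb EA^\alpha=1$, and $m=\mathbb E[A^\alpha\ln A]>0$. If $\mathbb EA^2<1$ we set $\alpha=2$. In all cases $\mathbb EA^p<1$ for $1\le p<\alpha$. With independent copies $A_i$ of $A$, let
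$$R=\sigma^2(1+A_1+A_1A_2+\cdots).\tag{II.2}$$
Then $\mathbb ER=1$, and $\mathbb ER^p<\infty$ for every $p\geq1$ with $\mathbb EA^p<1$. For $\mathbb EA^2\ge1$, the Kesten–Goldie theorem [9], [10, Theorem 4.1] states that under (H)
$$\mathbb P(R>x)\sim\frac{J}{\alpha m}\,x^{-\alpha}\quad(x\to\infty),\qquad J=\mathbb E[R^\alpha-(R-\sigma^2)^\alpha]\in(0,\infty).\tag{II.3}$$

We abbreviate
$$\theta=\frac{\mathbb EA^2-b^2}{1-b^2},\qquad \ell(x)=\frac{\Gamma(x+\alpha-1)}{\Gamma(x)},\qquad \nu(dx)=\frac{|\sin\pi\alpha|}{\pi}\frac{dx}{x^{1+\alpha}}\quad(x>0).\tag{II.4}$$
The role of $M/N$ will be played by $M\epsilon_N$, and the fence positions will be $\ell_j$, where
$$\epsilon_N=\begin{cases}\dfrac{(1-b^2)^2}{1-\mathbb EA^2}\,\dfrac1N,&\mathbb EA^2<1,\\[3mm]\dfrac{(1-b^2)^2}{m}\,\dfrac{\ln N}N,&\mathbb EA^2=1,\\[3mm]\dfrac{\pi J^2}{m|\sin\pi\alpha|}\,N^{1-\alpha},&\mathbb EA^2>1,\end{cases}\qquad\quad \ell_j=\begin{cases}j-\dfrac{1-\theta}2,&\mathbb EA^2\le1,\\[3mm]\ell(j),&\mathbb EA^2>1.\end{cases}\tag{II.5}$$
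The Ginibre product is the case $A=0$. There, for $M/N\to\tau\in(0,\infty)$, the points $\ln(y_j/N)$ converge to the determinantal process with the critical soft edge kernel at $a=1/\tau$ [1,3]. We call this process $\mathcal C_\tau$.

We may assume $d=\sqrt A$. Indeed, write $D_t=U_t|D_t|$ with $U_t$ diagonal unitary, and put $\Phi_t=U_t\cdots U_1$. Then $\Phi_t^\dagger X_t\Phi_{t-1}=|D_t|+\sigma\Phi_t^\dagger G_t\Phi_{t-1}$, and the rotated matrices are again independent Ginibre matrices.

From now on $|\cdot|$ is the Euclidean or operator norm. The letter $z$, with or without subscripts, denotes independent standard complex Gaussian row vectors in $\mathbb C^k$. Unless stated otherwise $k$ is fixed, $N$ is large, and constants $C$ do not depend on $N$ or $M$.

A *frame* is an $N\times k$ matrix $V$ with $V^\dagger V=\mathbf 1$. Put $V_t=X_t\cdots X_1V$ and $H_t=V_t^\dagger V_t$, which is almost surely invertible. Given the past and $D_t$, the matrix $Z_t=\sqrt N\,G_tV_{t-1}H_{t-1}^{-1/2}$ is standard Gaussian. Hence the rows $v_{t,i}$ of $\sqrt N V_t$ obey
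$$v_{t,i}=\sqrt{A_{t,i}}\;v_{t-1,i}+\sigma z_{t,i}H_{t-1}^{1/2},\qquad H_t=\frac1N\sum_{i=1}^Nv_{t,i}^\dagger v_{t,i},\tag{II.6}$$
where all $A_{t,i}$ and all rows $z_{t,i}$ of $Z_t$ are independent.

For a positive definite $k\times k$ matrix $H$ with upper left $j\times j$ blocks $H_{[j]}$, define
$$\Lambda_j(H)=\ln\det H_{[j]}-\ln\det H_{[j-1]},\qquad j=1,\dots,k.\tag{II.7}$$
For invertible upper triangular $B$ we have $\Lambda(B^\dagger HB)=\Lambda(B^\dagger B)+\Lambda(H)$. If $H$ has eigenvalues $h_i$ and $\rho_j=(k+1)/2-j$, the Gelfand–Naimark integral [15] reads
$$\int_{\mathrm U(k)}e^{s\cdot\Lambda(UHU^\dagger)}dU=\prod_{i<j}\frac{\rho_i-\rho_j}{\rho_i+s_i-\rho_j-s_j}\;\frac{\det[h_i^{\rho_j+s_j}]}{\det[h_i^{\rho_j}]}.\tag{II.8}$$

Finally, for $c\in\mathbb R$ and a real square-summable sequence $x$, let
$$\mathsf H_k(c,x)=c\mathbf 1+\sum_ix_i(z_i^\dagger z_i-\mathbf 1).\tag{II.9}$$
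The series converges in mean square and is continuous in $(c,x)\in\mathbb R\times\ell^2$. Let $x_j^+$ be the $j$-th largest positive entry of $x$, or zero if there is none. We need two essentially known facts, cf. [14,15], which are proved in Appendix B.

**(F1)** *The law of a positive definite random matrix $H$ that is invariant under unitary conjugation is determined by the law of $\Lambda(H)$.*

**(F2)** *As $k\to\infty$, the $j$-th largest eigenvalue of $\mathsf H_k(c,x)/k$ tends to $x_j^+$ in probability, uniformly on bounded subsets of $\mathbb R\times\ell^2$.*

## III. EVOLUTION OF A FRAME OVER ONE BLOCK

Fix $\eta>0$ with $4\eta<\alpha-1$, and with $4\eta<2-\alpha$ if $\alpha<2$. Put $L=\lfloor N^\eta\rfloor$, $p=\alpha-\eta/2\in(1,2)$ and $\beta=(\mathbb EA^p)^{1/(2p)}<1$. Then
$$L^3\le N^{p-1},\qquad N^{1-p}=o(L\epsilon_N),\qquad\epsilon_N\le CN^{1-p}.\tag{III.1}$$
We show in Appendix A that, if $\eta$ is small enough, then uniformly in the frame $V$
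$$\mathbb P\big(H_t\ge\tfrac12\sigma^2\mathbf 1\text{ for all }t\le L\big)\ge1-CN^{-3/2},\qquad \max_{t\le L}\mathbb E|\Lambda(H_t)|^4\le CL^4 .\tag{III.2}$$
We shall often use the von Bahr–Esseen inequality [16]: the $p$-th absolute moment of a sum of martingale differences is at most $C$ times the sum of their $p$-th absolute moments.

### A. Decoupling of the Rows

We measure the localisation of a frame by $Q=Q(V)=N^{-1}\sum_i|v_{0,i}|^{2p}$. It satisfies $1\le Q\le kN^{p-1}$. We compare (II.6) with the independent rows
$$\xi_{t,i}=\sqrt{A_{t,i}}\;\xi_{t-1,i}+\sigma z_{t,i},\qquad \xi_{0,i}=\sqrt{R_{0,i}}\;z_{0,i},$$
where the $R_{0,i}$ are independent copies of $R$. Given $R_0$ and the $A$'s, a row $\xi_t$ is Gaussian with covariance $R_t\mathbf 1$, where $R_t=A_tR_{t-1}+\sigma^2$. Thus $(R_t)$ and $(\xi_t)$ are stationary. Define
$$\Delta_{t,i}=\xi_{t,i}^\dagger\xi_{t,i}-b\,\xi_{t-1,i}^\dagger\xi_{t-1,i}-\sigma^2\mathbf 1,\qquad T_i=\sum_{t=1}^L\Delta_{t,i},\qquad S=\frac1N\sum_{i=1}^NT_i .\tag{III.3}$$
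Here $\Delta_{t,i}$ is $\xi_{t,i}^\dagger\xi_{t,i}$ minus its mean given the past. The corresponding quantities for $v$ are $v_{t,i}^\dagger v_{t,i}-bv_{t-1,i}^\dagger v_{t-1,i}-\sigma^2H_{t-1}$, and their average over $i$ is $H_t-H_{t-1}$. Both families are martingale differences in the lexicographic order of $(t,i)$.

Write $[v_t]=(N^{-1}\sum_i\mathbb E|v_{t,i}|^{2p})^{1/(2p)}$ and $g=\max_{t\le L}\mathbb E|H_t-\mathbf 1|^p<\infty$. Minkowski's inequality in (II.6) gives $[v_t]\le\beta[v_{t-1}]+C(1+g)^{1/(2p)}$, so that
$$[v_t]^{2p}\le C(\beta^{2pt}Q+1+g),\qquad t\le L.\tag{III.4}$$
By von Bahr–Esseen, $g\le CN^{1-p}(Q+L+Lg)$. Since $LN^{1-p}\to0$, we obtain $g\le CN^{1-p}(Q+L)\le C$.

The difference $w=v-\xi$ satisfies $w_t=\sqrt{A_t}\,w_{t-1}+\sigma z_t(H_{t-1}^{1/2}-\mathbf 1)$. Using $|H^{1/2}-\mathbf 1|^2\le|H-\mathbf 1|$, we get in the same way $[w_t]^{2p}\le C(\beta^{2pt}Q+g)$. Moreover $|v^\dagger v-\xi^\dagger\xi|\le|w|^2+2|w||\xi|$. The von Bahr–Esseen and Cauchy–Schwarz inequalities now yield
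$$\mathbb E|H_L-\mathbf 1-S|^p\le CN^{1-p}\sum_{t=1}^L\big([w_t]^{2p}+[w_t]^p\big)\le CN^{1-p}(Q+L\sqrt g),$$
and $L\sqrt g\le CQ$ by (III.1).

Let $V'$ be the frame obtained from $V_L$ by Gram–Schmidt orthonormalisation. On the event in (III.2), its rows are at most $\sqrt2/\sigma$ times as long as those of $V_L$. Hence $\mathbb EQ(V')\le C[v_L]^{2p}+CN^{p-1-3/2}$, which is bounded by (III.4). We have proved the following.

**Lemma 1.** *Uniformly in the frame $V$ and in $t\le L$,*
$$\mathbb E|H_t-\mathbf 1|^p\le CN^{1-p}(Q+L),\qquad\mathbb E|H_L-\mathbf 1-S|^p\le CN^{1-p}Q,\qquad\mathbb EQ(V')\le C.\tag{III.5}$$

The last bound says that a single block delocalises any frame. It will allow us to treat arbitrarily long products.

### B. Reduction to a Single Row

We probe $H_L-\mathbf 1$ on a scale $\kappa=\kappa_N\in(0,1]$, with $\kappa=1$ if $\mathbb EA^2\le1$. We put $K=N\kappa$ and suppose that
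$$\delta=L\epsilon_N\kappa^{-\alpha}\to0 .$$
A *test function* is a $C^3$ function $f$ on Hermitian $k\times k$ matrices whose derivatives of orders one to three are bounded. All error terms below depend on $f$ only through these bounds. Define
$$\mathcal Lf=\begin{cases}\displaystyle\int\nu(dx)\,\mathbb E\big[f(xz^\dagger z)-f(0)-xf'(0)[z^\dagger z]\big],&\mathbb EA^2>1,\\[2mm]\tfrac12\,\mathbb Ef''(0)[W,W],&\mathbb EA^2\le1,\end{cases}\tag{III.6}$$
where $W$ is the centred Gaussian Hermitian matrix with $\mathbb E(\operatorname{tr}\Theta W)^2=\operatorname{tr}\Theta^2+\theta(\operatorname{tr}\Theta)^2$ for Hermitian $\Theta$.

The matrices $H_L-\mathbf 1$, $S$ and $T_i$ are centred, and $\mathcal L$ annihilates affine functions. So we may assume $f(0)=0$ and $f'(0)=0$ in the rest of this section. Then $|f|\le C\omega$, where $\omega(x)=\min(|x|,|x|^2)$. The test function $f_0(x)=\sqrt{1+\operatorname{tr}x^2}-1$ is comparable to $\omega$.

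For $1<q\le2$ we have $|f(x+e)-f(x)|\le C|e|^q+C|e|\min(1,|x|)$. For random $x$ and $e$, Hölder's inequality therefore gives
$$\mathbb E|f(x+e)-f(x)|\le C\,\mathbb E|e|^q+C(\mathbb E|e|^q)^{1/q}(\mathbb E\omega(x))^{1-1/q}.\tag{III.7}$$

In the next two subsections we prove, for a single row $T=T_1$, that
$$N\,\mathbb Ef(T/K)=\delta\,\mathcal Lf+o(\delta).\tag{III.8}$$
Let us first see what this implies. The function
$$y\mapsto f(x+y)-f(x)-f'(x)[y]-f(y)$$
vanishes at $y=0$ together with its gradient. Its first two derivatives are bounded by $C\min(1,|x|)$, so it is bounded by $C\min(1,|x|)\,\omega(y)$. Adding the independent centred terms of $S_n=(T_1+\dots+T_n)/K$ one at a time, we find for $n\le N$
$$|\mathbb Ef(S_n)-n\,\mathbb Ef(T/K)|\le CN\,\mathbb E\omega(T/K)\,\max_{i\le N}\mathbb E\min(1,|S_i|).$$
With $f=f_0$ and (III.8) this shows $\mathbb E\omega(S_n)=O(\delta)$. The right-hand side is then $O(\delta^{3/2})$, and $\mathbb Ef(S/\kappa)=\delta\mathcal Lf+o(\delta)$.

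By (III.1), (III.5) and $\kappa^{-p}\le\kappa^{-\alpha}$, the error $e=(H_L-\mathbf 1-S)/\kappa$ satisfies $\mathbb E|e|^p\le Q\,o(\delta)$. Hence (III.7) gives
$$\Big|\mathbb Ef\Big(\frac{H_L-\mathbf 1}\kappa\Big)-f(0)-\delta\,\mathcal Lf\Big|\le Q(V)\,o(\delta).\tag{III.9}$$

### C. The Case: $\mathbb EA^2>1$

Here $\delta/N$ is a constant multiple of $LK^{-\alpha}$. Since $\delta\to0$, we have $N^{1/2}\le K\le N$. Therefore $L=o(K^{2-\alpha})$ and $K^{-p}=o(\delta/N)$. By (III.3),
$$T=\sigma^2\sum_{t=1}^L\xi_t^\dagger\xi_t-\sigma^2L\mathbf 1+b(\xi_L^\dagger\xi_L-\xi_0^\dagger\xi_0).$$

We first show that the sum is close to a matrix of rank one. For $s<t$ write $R_t=\Pi_{st}R_s+R_{st}$ with $\Pi_{st}=A_{s+1}\cdots A_t$. The remainder $R_{st}\geq0$ is independent of $R_s$ and has mean at most one.

Given $R_0$ and the $A$'s, the $k$ components of $(\sigma\xi_t)_{1\le t\le L}$ are independent Gaussian vectors with covariances $\sigma^2R_s\sqrt{\Pi_{st}}$ for $s\le t$. Let $u_1\ge\dots\ge u_L$ be the eigenvalues of this covariance matrix, and let $U=\sigma^2\sum_{t=1}^LR_t$ be its trace. After diagonalising it, $\sigma^2\sum_t\xi_t^\dagger\xi_t=\sum_nu_nz_n^\dagger z_n$ with new Gaussian vectors $z_n$, independent of the $u_n$. Furthermore,
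$$(U-u_1)^2\le U^2-\sum_nu_n^2=2\sigma^4\sum_{s<t}R_sR_{st},$$
and the right-hand side has mean at most $L^2$.

Thus $T/K=(U/K)z_1^\dagger z_1+e_1+e_2$, where
$$\mathbb E|e_1|^2\le CL^2K^{-2}=o(\delta/N),\qquad \mathbb E|e_2|^p\le CK^{-p}=o(\delta/N).$$
Put $h(x)=\mathbb Ef(xz^\dagger z)$, so that $|h'(x)|\le C\min(1,x)$ and $|h''|\le C$. By two applications of (III.7), made first for $f_0$ and then for $f$, the claim (III.8) follows from
$$\mathbb Eh(U/K)=LK^{-\alpha}\Big[\frac{J^2}m\int_0^\infty h(x)\frac{dx}{x^{1+\alpha}}+o(1)\Big].\tag{III.10}$$

This is a large deviation statement of the type proved in [17]. We derive it directly by the telescoping method of [18]. Let $U_n=\sigma^2(R_1+\dots+R_n)$. By stationarity, $\mathbb Eh(U/K)=\sum_{n=1}^LI_n$ with
$$I_n=\mathbb E\big[h(U_n/K)-h((U_n-\sigma^2R_1)/K)\big].$$
Write $U_n=R_1W_n+U_n'$ with $W_n=\sigma^2(1+A_2+\dots+A_2\cdots A_n)$. The pair $(W_n,U_n')$ is independent of $R_1$, and $U_n'\ge0$ has mean at most $L$. Dropping $U_n'$ changes $I_n$ by at most $C\,\mathbb E[R_1U_n']K^{-2}=o(K^{-\alpha})$. Hence, uniformly in $n\le L$,
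$$K^\alpha I_n=\mathbb E\int_{W_n-\sigma^2}^{W_n}w^{\alpha-1}\varphi(K/w)\,dw+o(1),\qquad\varphi(r)=r^\alpha\,\mathbb E\Big[\frac Rr\,h'\Big(\frac Rr\Big)\Big].$$

By (II.3), the measures $r^\alpha\mathbb P(R/r\in dx)$ have tails bounded by $Cx^{-\alpha}$ and converge vaguely on $(0,\infty)$ to $(J/m)x^{-1-\alpha}dx$. The functions $xh'(x)$ are bounded by $C\omega(x)$ and are locally Lipschitz, uniformly in $f$. Since $1<\alpha<2$, the function $\varphi$ is bounded on $(0,\infty)$, and uniformly in $f$
$$\lim_{r\to\infty}\varphi(r)=\frac Jm\int_0^\infty h'(x)\frac{dx}{x^\alpha}=\frac{\alpha J}m\int_0^\infty h(x)\frac{dx}{x^{1+\alpha}}.$$

Finally, $W_n$ increases to a copy of $R$, and $\mathbb ER^{\alpha-1}<\infty$. By dominated convergence, $K^\alpha I_n$ is bounded and approaches $(J/\alpha)\varphi(\infty)$ as $n,K\to\infty$. Averaging over $n\le L$ gives (III.10).

### D. The Case: $\mathbb EA^2\le1$

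Now $K=N$ and $\delta=L\epsilon_N$. Put $\zeta_t=1+|\xi_t|^2$. Given the past, the $q$-th absolute moment of $\Delta_t$ is at most $C_q\zeta_{t-1}^q$. If $\mathbb EA^2<1$, then $\zeta$ has a finite moment of some order above two. If $\mathbb EA^2=1$, then $\mathbb P(\zeta>x)\le Cx^{-2}$ by (II.3). In both cases, for $q>2$,
$$\mathbb E[\zeta^p;\zeta>N]=o(N^{p-1}\epsilon_N),\quad\mathbb E[\zeta^2;\zeta\le N]=O(N\epsilon_N),\quad\mathbb E[\zeta^q;\zeta\le N]=o(N^{q-1}\epsilon_N).$$

The truncated terms $\Delta_t'=\Delta_t1_{\{\zeta_{t-1}\le N\}}$ are again martingale differences. Their sum $T'$ satisfies $\mathbb E|(T-T')/N|^p=o(\delta/N)$ and $\mathbb E|T'/N|^2=O(\delta/N)$.

To bound the fourth moment, put $\chi_t=\zeta_t^21_{\{\zeta_t\le N\}}\le N^{2-p}\zeta_t^p$. Minkowski's inequality gives $\mathbb E[\zeta_t^p\mid\xi_0]\le C(\beta^{2pt}\zeta_0^p+1)$, and hence
$$\mathbb E\chi_0\chi_t\le\beta^{2pt}\,o(N^3\epsilon_N)+CN^{3-p}\epsilon_N .$$
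The Burkholder–Rosenthal inequality [19] then yields
$$\mathbb E|T'|^4\le C\,\mathbb E\Big(\sum_{t<L}\chi_t\Big)^2+CL\,\mathbb E\chi_0^2=o(LN^3\epsilon_N).$$
By Cauchy–Schwarz, $\mathbb E|T'/N|^3=o(\delta/N)$. Taylor's formula and (III.7) give
$$N\,\mathbb Ef(T/N)=\frac L{2N}\,\mathbb Ef''(0)[\Delta_1',\Delta_1']+o(\delta).$$

It remains to compute the covariance. For Hermitian $\Theta$ let $q_t=\xi_t\Theta\xi_t^\dagger$, so that $\operatorname{tr}\Theta\Delta_1=q_1-bq_0-\sigma^2\operatorname{tr}\Theta$.

If $\mathbb EA^2<1$, the truncation disappears in the limit, and
$$\mathbb E(\operatorname{tr}\Theta\Delta_1)^2=(1-b^2)\operatorname{Var}q_0=(1-b^2)\big[\mathbb ER^2\operatorname{tr}\Theta^2+(\mathbb ER^2-1)(\operatorname{tr}\Theta)^2\big].$$
Here $\mathbb ER^2=(1-b^2)/(1-\mathbb EA^2)$ by the recursion for $R_t$.

If $\mathbb EA^2=1$, the conditional variance of $\operatorname{tr}\Theta\Delta_1$ is $(1-b^2)q_0^2+O(\zeta_0)$. Now $J=1-b^2$, and (II.3) gives $\mathbb E[R^2;R\le x]\sim(J/m)\ln x$. Since $q_0=R_0\,z_0\Theta z_0^\dagger$,
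$$\mathbb E[q_0^2;\zeta_0\le N]\sim\frac{1-b^2}m\,\big[\operatorname{tr}\Theta^2+(\operatorname{tr}\Theta)^2\big]\ln N .$$

In both cases $\mathbb E(\operatorname{tr}\Theta\Delta_1')^2\sim N\epsilon_N[\operatorname{tr}\Theta^2+\theta(\operatorname{tr}\Theta)^2]$. This proves (III.8), and with it the result of this section.

**Proposition 2.** *For every scale $\kappa$ as in Subsection B, the estimate (III.9) holds uniformly in the frame $V$ and in test functions with given bounds on their derivatives.*

## IV. SOFT EDGE

Let $V=Z(Z^\dagger Z)^{-1/2}$, where $Z$ is a standard Gaussian $N\times k$ matrix independent of the factors. This frame is Haar distributed, $\mathbb EQ(V)\le C$, and the law of $H_M=V^\dagger YV$ is invariant under unitary conjugation. Let $z_i$ be the rows of $Z$ in an eigenbasis of $Y$. For any real $u$,
$$\sum_{i=1}^N\frac{y_i-u}N\,z_i^\dagger z_i=\Big(\frac{Z^\dagger Z}N\Big)^{1/2}(H_M-u\mathbf 1)\Big(\frac{Z^\dagger Z}N\Big)^{1/2},\tag{IV.1}$$
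and $Z^\dagger Z/N\to\mathbf 1$ in probability.

We cut the product into $\lfloor M/L\rfloor$ blocks of length $L$ and one shorter block, and orthonormalise the frame after each block. By the additivity noted after (II.7), $\Lambda(H_M)$ is the sum of the contributions of the blocks. Given the past, a full block contributes a copy of $\Lambda(H_L)$ for the current frame. By Lemma 1 this frame has $\mathbb EQ\le C$.

The function $\Lambda$ is singular at the boundary of the positive cone, so we regularise it. In $\ln\det=\operatorname{tr}\ln$, replace the logarithm by a smooth function on $\mathbb R$ that agrees with it on $[\sigma^2/2,\infty)$ and is constant on $(-\infty,0]$. The resulting $\widetilde\Lambda$ has bounded derivatives of orders one to three, by the divided-difference formula for derivatives of matrix functions. It satisfies $|\widetilde\Lambda(\mathbf 1+x)|\le C\ln(1+|x|)$. By (III.2) and Hölder's inequality,
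$$\mathbb E|\Lambda(H_t)-\widetilde\Lambda(H_t)|\le CLN^{-9/8}=o(L\epsilon_N),\qquad t\le L.\tag{IV.2}$$

We shall only use scales with $LN^{1-p}=o(\kappa^\alpha)$. This includes $\kappa=1$ and implies $\delta\to0$. By (III.5) and (IV.2), the short block then contributes $o(\kappa)$ in mean.

For $s\in i\mathbb R^k$, the functions $f_{s,\kappa}(x)=\exp[s\cdot\widetilde\Lambda(\mathbf 1+\kappa x)/\kappa]$ are test functions with bounds independent of $\kappa$. Let $\phi_n=\mathbb E\exp[s\cdot\Lambda(H_{nL})/\kappa]$. Conditioning on the first $n-1$ blocks and using Proposition 2 and (III.2), we obtain $\phi_n=\exp(\delta\mathcal Lf_{s,\kappa})\,\phi_{n-1}+o(\delta)$ uniformly in $n$. Iterating,
$$\mathbb E\,e^{s\cdot\Lambda(H_M)/\kappa}=e^{\tau\mathcal Lf_{s,\kappa}}+o(1)\qquad\text{if }M\epsilon_N\kappa^{-\alpha}\to\tau\in(0,\infty).\tag{IV.3}$$

Let us evaluate $\Psi(s)=\mathcal Lf_{s,1}$. For $\mathbb EA^2\le1$, the expansion $\Lambda_j(\mathbf 1+x)=x_{jj}-\frac12x_{jj}^2-\sum_{i<j}|x_{ij}|^2+O(|x|^3)$ gives
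$$\Psi(s)=\frac12\sum_js_j^2+\frac\theta2\Big(\sum_js_j\Big)^2-\sum_j\ell_js_j .\tag{IV.4}$$
For $\mathbb EA^2>1$, let $E_1,\dots,E_k$ be the squared moduli of the components of $z$. They are independent standard exponential variables. With $\gamma_j=E_1+\dots+E_j$,
$$\Psi(s)=\int\nu(dx)\,\mathbb E\Big[\prod_{j=1}^k\Big(\frac{1+x\gamma_j}{1+x\gamma_{j-1}}\Big)^{s_j}-1-x\sum_js_jE_j\Big].\tag{IV.5}$$

Write $\Psi_j(s)$ for the value of $\Psi$ when its $j$-th argument is $s$ and the others vanish. The $j$-th ratio in (IV.5) exceeds $1+w$ with probability $e^{-w/x}(1+w)^{1-j}$. Also $\int e^{-w/x}\nu(dx)=-w^{-\alpha}/\Gamma(1-\alpha)$. Hence, for $\mathbb EA^2>1$,
$$\Psi_j(s)=-\frac s{\Gamma(1-\alpha)}\int_0^\infty\big[(1+w)^{s-j}-1\big]\frac{dw}{w^\alpha}=-s\,\ell(j-s).\tag{IV.6}$$
The last step is an integration by parts and a Beta integral. The result is analytic for $\operatorname{Re}s<j+\alpha-1$. In all cases $\Psi_j'(0)=-\ell_j$.

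### A. Poisson Statistics – $M\ll N^{\alpha-1}$

Let $\mathbb EA^2>1$, $M\ge N^\mu$ and $M\epsilon_N\to0$. We choose $\eta\le\mu/2$ and $\kappa=(M\epsilon_N)^{1/\alpha}$. Then $LN^{1-p}=o(\kappa^\alpha)$, $\kappa\to0$ and $N\kappa\to\infty$. Since $f_{s,\kappa}(x)\to\exp\sum_js_jx_{jj}$, dominated convergence in (IV.3) gives
$$\mathbb E\,e^{s\cdot\Lambda(H_M)/\kappa}\to\exp\int\nu(dx)\,\mathbb E\Big[e^{x\sum_js_jE_j}-1-x\sum_js_jE_j\Big].$$
The limit is the characteristic function of the diagonal of $\mathsf H_k(c,x)$, where $x$ lists the points of a Poisson process of intensity $\nu$ and $c$ is their compensated sum.

In particular $((H_M)_{11}-1)/\kappa$ is tight, and by unitary invariance so is the matrix $(H_M-\mathbf 1)/\kappa$. Its diagonal therefore differs from $\Lambda(H_M)/\kappa$ by a term that tends to zero in probability. The Fourier transform of an invariant Hermitian random matrix is determined by that of its diagonal. So $(H_M-\mathbf 1)/\kappa\to\mathsf H_k(c,x)$ in law.

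Put $x_i^{(N)}=(y_i-1)/(N\kappa)$ and $c_N=\sum_ix_i^{(N)}$. By (IV.1), $\mathsf H_k(c_N,x^{(N)})\to\mathsf H_k(c,x)$ in law for every $k$. The difference of the first two diagonal entries has the characteristic function
$$\mathbb E\prod_i\big(1+u^2(x_i^{(N)})^2\big)^{-1}\le\mathbb E\big(1+u^2\|x^{(N)}\|_2^2\big)^{-1}.$$
The left-hand side tends to one as $u\to0$, uniformly in $N$, so $\|x^{(N)}\|_2$ is tight. Tightness of the first diagonal entry then implies that of $c_N$. We may thus apply (F2), letting first $N$ and then $k$ tend to infinity.

**Theorem 1.** *Assume (H) and $\mathbb EA^2>1$. Let $M\ge N^\mu$ for some fixed $\mu>0$, and let $M\epsilon_N\to0$. Then the sequence*
$$\Big(\frac{y_j}{N(M\epsilon_N)^{1/\alpha}}\Big)_{j\ge1}$$
*converges in finite-dimensional distributions to the decreasingly ordered points of a Poisson process with intensity $\nu$.*

The largest eigenvalues are thus of order $(NM)^{1/\alpha}$ and show no repulsion. For Ginibre products in this range the edge lies at about $eM$.

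### B. Picket Fence at the Soft Edge – $M\gg1/\epsilon_N$

Take $\kappa=1$ and $f(x)=\widetilde\Lambda_j(\mathbf 1+x)$, for which $\mathcal Lf=\Psi_j'(0)=-\ell_j$. By Proposition 2, the regularised contribution of a block has conditional mean $-\delta\ell_j+Q\,o(\delta)$. Its second moment is $O(\delta)$, because $f^2\le Cf_0$. We sum the conditional means and bound the remaining martingale in mean square. Together with (IV.2) this gives, for $M\epsilon_N\to\infty$,
$$\mathbb E|\Lambda_j(H_M)+M\epsilon_N\ell_j|\le o(M\epsilon_N)+C\sqrt{M\epsilon_N}.\tag{IV.7}$$

To pass to the eigenvalues we use the following remark. Let $B_I>0$ be identically distributed, and let $w_I$ be probability weights independent of the family $(B_I)$. Then $\sum w_I\ln B_I\le\ln\sum w_IB_I\le\sum w_IB_I$, so that
$$\mathbb E\Big|\ln\sum_Iw_IB_I\Big|\le\mathbb EB+\mathbb E|\ln B|.\tag{IV.8}$$

By the Cauchy–Binet formula,
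$$\det(H_M)_{[j]}=N^{-j}\sum_{|I|=j}B_I\prod_{i\in I}y_i,$$
where $B_I/N^j$ is the squared modulus of a $j\times j$ minor of a Haar $N\times j$ frame independent of the $y_i$. The Gaussian representation of such a frame shows that $\mathbb EB$ and $\mathbb E|\ln B|$ are bounded in $N$. Hence $\ln\det(H_M)_{[j]}$ differs from $\ln(e_j/N^j)$ by $O(1)$ in mean, where $e_j$ is the $j$-th elementary symmetric function of the $y_i$.

Put $\Sigma_j=\sum_{i\ge j}y_i$. Every $j$-subset has largest index at least $j$, and the $y_i$ outside any $(j-1)$-subset sum to at least $\Sigma_j$. Therefore
$$\Sigma_j/j\le e_j/e_{j-1}\le\Sigma_j .$$
With (IV.7) we obtain $\ln(\Sigma_j/N)/(M\epsilon_N)\to-\ell_j$ in probability for every $j$. Since $\ell_{j+1}>\ell_j$, it follows that $\Sigma_{j+1}/\Sigma_j\to0$, that is, $y_j/\Sigma_j\to1$.

No upper bound on $M$ was used. We may therefore choose $M(N)$ so large that $(2M)^{-1}\ln(y_j/N)-\lambda_j=o(\epsilon_N)$ in probability, which gives the Lyapunov exponents as well.

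**Theorem 2.** *Assume (H) and fix $j$. If $N\to\infty$ and $M\epsilon_N\to\infty$, then*
$$\frac{\ln(y_j/N)}{M\epsilon_N}\to-\ell_j\quad\text{in probability.}$$
*Moreover, $\lambda_j=-\frac12\ell_j\epsilon_N(1+o(1))$ as $N\to\infty$.*

For $\mathbb EA^2>1$ the spacings are $\ell_{j+1}-\ell_j=(\alpha-1)\Gamma(j+\alpha-1)/j!$, which gives (I.4). The fence is thus equidistant if and only if $\sigma\ge\sigma_c$.

### C. Critical Regime at the Soft Edge – $M\propto1/\epsilon_N$

Let $M\epsilon_N\to\tau\in(0,\infty)$. By (IV.3), $\Lambda(H_M)$ converges in law, with limiting characteristic function $e^{\tau\Psi}$. As $\mathbb E\operatorname{tr}H_M=k$ and $\ln\det H_M$ is tight, $H_M$ is tight in the open positive cone. By (F1) it converges in law, and the limit depends only on $\tau\Psi$.

Now put $x^{(N)}_i=y_i/N$ and $c_N=\sum_ix_i^{(N)}$. We have $\mathbb Ec_N=1$ and $0\le x_i^{(N)}\le c_N/i$, so $(c_N,x^{(N)})$ is tight in $\mathbb R\times\ell^2$. Let $(c,x)$ be a subsequential limit. By (IV.1), $\mathsf H_k=\mathsf H_k(c,x)$ has the limit law of $H_M$, for every $k$. By (F2) these laws determine the law of $x$, so $x^{(N)}$ converges. Fatou's lemma gives $c_0=c-\sum_ix_i\ge0$, and
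$$\mathsf H_k=c_0\mathbf 1+\sum_ix_iz_i^\dagger z_i .$$

We next show that $c_0=0$ and compute the level density. The identity $\mathbb Ee^{s\Lambda_j(\mathsf H_k)}=e^{\tau\Psi_j(s)}$ extends from the imaginary axis to $0<s<1$, since the characteristic function is analytic in the corresponding strip. As in [4], we combine (II.8) with
$$\sum_j\det[h_i^{\rho_l+s\delta_{lj}}]=\Big(\sum_ih_i^s\Big)\det[h_i^{\rho_l}].$$
This gives
$$\mathbb E\operatorname{tr}\mathsf H_k^s=\sum_{j=1}^ke^{\tau\Psi_j(s)}\prod_{l\ne j}\Big(1+\frac s{l-j}\Big)=\frac{\sin\pi s}{\pi s}\sum_{j=1}^k\frac{\Gamma(j-s)}{\Gamma(j)}\,\frac{\Gamma(k-j+1+s)}{\Gamma(k-j+1)}\,e^{\tau\Psi_j(s)}.$$
Since $\Psi_j(s)\sim-sj^{\alpha-1}$ as $j\to\infty$, dominated convergence yields
$$\lim_{k\to\infty}k^{-s}\,\mathbb E\operatorname{tr}\mathsf H_k^s=\mathcal M(s):=\frac{\sin\pi s}{\pi s}\sum_{j=1}^\infty\frac{\Gamma(j-s)}{\Gamma(j)}\,e^{\tau\Psi_j(s)}<\infty .\tag{IV.9}$$
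Because $\operatorname{tr}\mathsf H_k^s\ge kc_0^s$ and $s<1$, this forces $c_0=0$. Every $\mathsf H_k$ is invertible, so all $x_j$ are positive.

By (F2) and Fatou's lemma, $\mathbb E\sum_ix_i^s\le\mathcal M(s)$. Conversely, $B\mapsto\operatorname{tr}B^s$ is subadditive on positive semidefinite matrices for $0<s<1$ [20]. Hence $\operatorname{tr}\mathsf H_k^s\le\sum_ix_i^s|z_i|^{2s}$, and $\mathbb E|z|^{2s}\le k^s$. We conclude that $\mathbb E\sum_ix_i^s=\mathcal M(s)$ for $0<s<1$.

For $\mathbb EA^2>1$, the function $\mathcal M$ is analytic in $0<\operatorname{Re}s<\alpha$. The identity extends to this strip by Landau's theorem, which says that the Mellin transform of a positive measure converges up to its first real singularity. As $s\uparrow\alpha$, the first term $e^{-\tau s\ell(1-s)}/\Gamma(1+s)$ diverges while the sum of the others stays bounded.

For $\mathbb EA^2\le1$, the exponent (IV.4) equals its value at $A=0$ plus $\frac\theta2[(\sum s_j)^2-\sum s_j]$. By (F1), $\mathsf H_k$ has the law of its Ginibre counterpart multiplied by an independent log-normal scalar. By (F2) the same is true of $x$. We arrive at the main result.

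**Theorem 3.** *Assume (H), and let $M\epsilon_N\to\tau\in(0,\infty)$. Then $(y_j/N)_{j\ge1}$ converges in finite-dimensional distributions to a summable sequence $x_1\ge x_2\ge\dots>0$. Its law is characterised by*
$$\mathbb E\exp\Big[s\cdot\Lambda\Big(\sum_ix_iz_i^\dagger z_i\Big)\Big]=e^{\tau\Psi(s)},\qquad s\in i\mathbb R^k,\quad k\ge1.$$

*(a) If $\mathbb EA^2\le1$, the points $\ln x_j$ form the critical Ginibre process $\mathcal C_\tau$, shifted by one independent Gaussian variable of mean $-\theta\tau/2$ and variance $\theta\tau$.*

*(b) If $\mathbb EA^2>1$, they form a process $\mathcal C_{\alpha,\tau}$ that depends only on $\alpha$ and $\tau$. For $0<\operatorname{Re}s<\alpha$,*
$$\mathbb E\sum_ix_i^s=\frac{\sin\pi s}{\pi s}\sum_{j=1}^\infty\frac{\Gamma(j-s)}{\Gamma(j)}\exp\Big[-\tau s\,\frac{\Gamma(j-s+\alpha-1)}{\Gamma(j-s)}\Big].\tag{IV.10}$$
*The left-hand side is infinite for real $s\ge\alpha$.*

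As a check, for $A=0$ the series (IV.9) sums to $(1-e^{-\tau s})^{s-1}e^{\tau s(s-1)/2}/\Gamma(1+s)$. This is the transform of the critical soft edge density of [1], and it is finite for all $s>0$.

## V. NUMBER VARIANCE AND UNFOLDING

A different level density does not by itself mean a different universality class, because local statistics are compared after unfolding. We therefore consider the variance of the number of levels in a half-line as a function of its mean. This function is unchanged by any deterministic increasing change of variable.

Let $\mathbb EA^2>1$, and let $n(v)$ be the number of points of $\mathcal C_{\alpha,\tau}$ in $[-v,\infty)$. Since $\mathbb E\sum_ix_i\le1$, we have $\mathbb En(v)\le e^v$. As $s\downarrow0$, the series (IV.10) becomes a Riemann sum and is asymptotic to $\Gamma(1+\frac1{\alpha-1})(\tau s)^{-1/(\alpha-1)}$. The points $x_i>1$ contribute at most one to it. Karamata's Tauberian theorem gives
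$$\mathbb En(v)\sim(v/\tau)^{1/(\alpha-1)},\qquad v\to\infty .\tag{V.1}$$

We now estimate the fluctuations of $\ln e_k$, where $e_k=e_k(x)$, in two ways as $k\to\infty$. In this section constants do not depend on $k$.

First, rescaling $x$ in (IV.5) gives $\Psi(s,\dots,s)=\Psi_1(s)\,\mathbb E\gamma_k^\alpha/\Gamma(1+\alpha)$. Here $\mathbb E\gamma_k^\alpha\sim k^\alpha$ and $\Psi_1''(0)=2\ell'(1)>0$. So $\ln\det\mathsf H_k$ has non-degenerate Gaussian fluctuations on the scale $k^{\alpha/2}$.

By Cauchy–Binet, $\det\mathsf H_k/(k!\,e_k)$ has the form in (IV.8), with $k!\,B$ the squared modulus of the determinant of a standard Gaussian $k\times k$ matrix. This is a product of independent Gamma variables with parameters $1,\dots,k$. Hence $\mathbb EB=1$ and $\mathbb E|\ln B|=O(\ln k)$. Thus $\ln e_k$ also has non-degenerate Gaussian fluctuations on the scale $k^{\alpha/2}$.

Second, suppose that $\operatorname{Var}n(v)=o((\mathbb En(v))^{2-\alpha})$ as $v\to\infty$. Consider
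$$F(u)=\sum_i\ln(1+e^ux_i)=\int_{\mathbb R}\frac{n(v)\,dv}{1+e^{v-u}},$$
and put $v_k=\tau(3k)^{\alpha-1}$. By (V.1) and our supposition,
$$\mathbb E\sup_{u\le v_k}|F(u)-\mathbb EF(u)|\le\int_{\mathbb R}\frac{\mathbb E|n(v)-\mathbb En(v)|}{1+e^{v-v_k}}\,dv=o(v_kk^{1-\alpha/2})=o(k^{\alpha/2}).\tag{V.2}$$

Let $u_k$ solve $F'(u_k)=k$. We have $F'(u)\ge n(u)/2$, and $n(v_k)\ge2k$ with probability tending to one. Hence $u_k\le v_k$ with probability tending to one.

The number $e_k\exp[ku-F(u)]$ is the probability that a sum of independent Bernoulli variables with means $e^ux_i/(1+e^ux_i)$ equals $k$. It is at most one for every $u$. At $u=u_k$ the sum has the integer mean $k$, so $k$ is a most probable value. This is Darroch's theorem [21], which passes to infinite sums by truncation. By Markov's inequality, the probability at $u_k$ is then at least $1/(4k)$. On the event $u_k\le v_k$ we therefore have
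$$\ln e_k=\inf_{u\le v_k}[F(u)-ku]+O(\ln k).$$
By (V.2), $\ln e_k$ is within $o(k^{\alpha/2})$ of a deterministic number, in probability. This contradicts the first estimate, and we have proved the following.

**Theorem 4.** *For every $\alpha\in(1,2)$ and $\tau>0$, the process $\mathcal C_{\alpha,\tau}$ satisfies*
$$\limsup_{v\to\infty}\frac{\operatorname{Var}n(v)}{(\mathbb En(v))^{2-\alpha}}>0 .$$

For the critical Ginibre process with any parameter, $\operatorname{Var}n(v)$ stays bounded as $v\to\infty$ [7, Theorem 1.5]. Consequently, no deterministic increasing change of variable maps $\mathcal C_{\alpha,\tau}$ to any $\mathcal C_{\tau'}$. Below the threshold, the critical soft edge cannot be matched by unfolding and fitting an effective value of $a$.

## VI. EXAMPLES AND UNIVERSALITY

1. *Gaussian factors.* Let $d$ be a centred complex Gaussian of variance $b<1$. Then $X_t$ has independent centred Gaussian entries with the doubly stochastic variance profile $b\delta_{ij}+(1-b)/N$. Since $\mathbb EA^\alpha=b^\alpha\Gamma(1+\alpha)$, the threshold is $b=1/\sqrt2$. For larger $b$ the exponent solves $b=\Gamma(1+\alpha)^{-1/\alpha}$, and every $\alpha\in(1,2)$ occurs.

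2. *Bounded diagonal entries.* Let $d$ be uniform on $[0.5,1.5]$, as in the second ensemble simulated in [1]. Before normalisation, (I.2) gives $\sigma_c^2=11/\sqrt{80}-13/12\approx0.1465$. For $\sigma<1/4$ we are below the threshold, and all singular values of a factor lie in a fixed compact subset of $(0,\infty)$, outside an event of exponentially small probability.

   These factors satisfy all hypotheses of Ahn's result [4, Corollary 1.5] except right unitary invariance. Its conclusion would make $\ln(y_1/y_2)$ tight at $M=N$, whereas by Theorem 2 this gap grows like $N^{2-\alpha}$. So invariance cannot be replaced there by independent entries and a Ginibre component of fixed size.

3. *The width-to-spacing ratio.* For $\sigma\ge\sigma_c$, (IV.4) shows that the limiting variables $\Lambda_j$ are Gaussian with spacing $\tau$ and variance $(1+\theta)\tau$. Their squared width-to-spacing ratio is $(1+\theta)a$, where $a=1/\tau$ is the parameter of the kernel. The rule of [1], which identifies $a$ with the squared ratio, holds for these variables once the common shift is removed.

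## VII. SUMMARY

Under assumption (H), we have found the strength of Ginibre noise at which products of the matrices $D+\sigma G$ leave the soft edge universality class of [1]. At and above the threshold (I.2), the equidistant fence persists, and so does the critical process up to a Gaussian shift. Below it, the crossover occurs at $M\propto N^{\alpha-1}$ and leads from Poisson statistics, through the processes $\mathcal C_{\alpha,\tau}$, to a non-equidistant fence. Independence, light tails and a Gaussian component of fixed size are therefore not sufficient for soft edge universality of long products.

Our results concern a fixed number of the largest singular values. We have not treated the bulk, the hard edge, or the range $M\epsilon_N\to0$ for $\sigma\ge\sigma_c$. It would be interesting to know whether the bulk kernel of [1] survives below the threshold. Another open problem is to find the higher correlation functions of $\mathcal C_{\alpha,\tau}$. Finally, we expect, but have not proved, that the same processes appear for diluted Ginibre matrices in a range of bounded mean degrees, where a branching recursion replaces (II.2), cf. [22].

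## Appendix A: Lower Bound on the Gram Matrix

We prove (III.2). Let $n\ge1$ be the least integer with $b^n\le L^{-2}$, so that $n=O(\ln L)$. We use the convention $b^0=1$ also for $b=0$. Fix $1\le t\le L$ and put $u=\max(t-n,0)$. Iterating (II.6) gives
$$V_t=D_t\cdots D_{u+1}V_u+\mathcal Z\mathcal B .$$
Here $\mathcal Z$ is the row of blocks $N^{-1/2}b^{-(t-s)/2}D_t\cdots D_{s+1}Z_s$, and $\mathcal B$ is the column of blocks $\sigma b^{(t-s)/2}H_{s-1}^{1/2}$, both indexed by $u<s\le t$.

Choose a frame $P$ whose range contains that of the first term, as a function of the $D$'s and of $Z_1,\dots,Z_u$. Then
$$H_t\ge V_t^\dagger(\mathbf 1-PP^\dagger)V_t=\mathcal B^\dagger\mathcal Z^\dagger(\mathbf 1-PP^\dagger)\mathcal Z\mathcal B .\tag{A.1}$$

The rows of $\sqrt N\mathcal Z$ are i.i.d. with identity covariance. Their entries have eighth moments at most $CL^{C_0}$, where $C_0$ depends only on the law of $A$, because $t-s<n$. Each entry of $\mathcal Z^\dagger\mathcal Z-\mathbf 1$ therefore has fourth moment at most $CL^{C_0}N^{-2}$.

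Given the $D$'s and $Z_1,\dots,Z_u$, each entry of $P^\dagger\mathcal Z$ is a centred Gaussian with variance at most $N^{-1}\max_i\prod_{s<r\le t}(A_{r,i}/b)$. Its eighth moment is thus at most $CL^{C_0}N^{-3}$.

By Markov's inequality and a union bound, $\mathcal Z^\dagger(\mathbf 1-PP^\dagger)\mathcal Z\ge(1-L^{-2})\mathbf 1$ for all $t\le L$, outside an event of probability at most $CL^{C_0+10}N^{-2}$. This is at most $CN^{-3/2}$ once $(C_0+10)\eta\le1/2$. On the good event, (A.1) gives
$$H_t\ge(1-L^{-2})\,\sigma^2\sum_{u<s\le t}b^{t-s}H_{s-1}.$$

It follows by induction that $H_t\ge\sigma^2(1-L^{-2})^{2t}\mathbf 1$. For $t\le n$, use $H_0=\mathbf 1$ and $b^{t-1}+\sigma^2(1+\dots+b^{t-2})=1$. For $t>n$, use $\sigma^2(1+\dots+b^{n-1})\ge1-L^{-2}$. Since $(1-L^{-2})^{2L}\to1$, the first claim in (III.2) follows.

For $t=1$, (A.1) bounds $H_1$ from below by $\sigma^2/N$ times a Wishart matrix with $N-k$ degrees of freedom. Together with $\mathbb E\operatorname{tr}H_1=k$, this bounds $\mathbb E|\ln\det H_1|^4$ uniformly in the frame. Now $\ln\det H_t$ is a sum of $t$ terms, each of this form given the past. Minkowski's inequality gives $\mathbb E|\ln\det H_t|^4\le Ct^4$. The same argument applies to the first $j$ columns of $V$, which proves the second claim.

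## Appendix B: Recovering the Spectrum from Gram Matrices

*Proof of (F1).* For Hermitian $B$ let $\mathcal I_u(B)=\int\exp[\sum_ju_j(UBU^\dagger)_{jj}]\,dU$. By the Harish-Chandra–Itzykson–Zuber formula, the right-hand side of (II.8) equals $\mathcal I_{\rho+s}(\ln H)/\mathcal I_\rho(\ln H)$. For invariant $H$ and $s\in i\mathbb R^k$ we thus have
$$\mathbb E\,e^{s\cdot\Lambda(H)}=\mathbb E\,\frac{\exp\sum_j(\rho_j+s_j)(\ln H)_{jj}}{\mathcal I_\rho(\ln H)} .$$
Since $\sum_j\rho_j=0$, Jensen's inequality gives $\mathcal I_\rho\ge1$. So $\mathbb P(\ln H\in dB)/\mathcal I_\rho(B)$ is a finite invariant measure. By Fourier uniqueness, the left-hand side determines its diagonal marginal. This marginal determines the measure, whose Fourier transform is invariant under conjugation. Hence it determines the law of $H$.

*Proof of (F2).* Let $|c|+\|x\|_2\le C_1$ and fix $\varepsilon>0$. Let $B$ be the part of the series (II.9) with $|x_i|\le\varepsilon$. We have $\mathbb E(z^\dagger z-\mathbf 1)^2=k\mathbf 1$, and $|\operatorname{tr}(B_1B_2)^2|\le\operatorname{tr}B_1^2B_2^2$ for Hermitian $B_1,B_2$. Therefore, with sums over $|x_i|\le\varepsilon$ and constants independent of $k$,
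$$\mathbb E\operatorname{tr}B^4\le Ck^4\sum_ix_i^4+3k^3\Big(\sum_ix_i^2\Big)^2\le Ck^4(\varepsilon^2+1/k).$$

At most $C_1^2/\varepsilon^2$ terms remain. Their vectors $z_i/\sqrt k$ become orthonormal in probability as $k\to\infty$, and the remaining multiple of the identity in $\mathsf H_k/k$ tends to zero. The claim follows from Weyl's inequality, letting first $k\to\infty$ and then $\varepsilon\to0$.
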